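# NEAR-OPTIMAL RATES OF POINT INSERTION FOR ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully corrective conditional gradient method for semilinear elliptic control problems with measure-valued controls in dimension $n=2,3$. The method adds one point actuator per step and retains all earlier locations. The nonlinearity is monotone, and its second derivative has polynomial growth if $n=2$ and is bounded if $n=3$. Nothing is assumed about the support of the solution. Under a strong second order condition, which always holds for linear equations, the error in the cost after $k$ steps is $O(k^{-4/n})$ up to a logarithmic factor. This replaces the known bound $O(k^{-1})$. For controls confined to a $d$-dimensional $C^2$ manifold the exponent is $1+(4-n)/d$. For linear equations and suitable targets, no placement of $k$ actuators attains larger exponents. Without any second order condition, for bounded targets and controls acting in the whole domain, the first order conditions are met up to $\varepsilon$ within $O(\varepsilon^{-n/2})$ steps. An application to pointwise state constraints is included.

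**Key words.** measure controls, semilinear elliptic equation, actuator placement, conditional gradient method, exchange method, convergence rates

**AMS subject classifications.** 49M05, 49K20, 90C34, 41A25, 35J61

## 1. Introduction

We are concerned with the approximation by point actuators of the problem

$$
\text{(P)}\qquad \min_{u\in\mathcal M(\omega)}J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\omega)},
$$

in which the state $y_u$ solves

$$
-\Delta y+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, the set $\omega\subset\Omega$ is nonempty and relatively closed, $y_d\in L^2(\Omega)$, and $\alpha>0$.

A main reason for posing control problems in $\mathcal M(\omega)$ is to find where actuators should be placed [6, 7, 8]. The standard procedure puts a new actuator where the adjoint state has the largest modulus and then readjusts all intensities. This is the fully corrective conditional gradient method. Its dual form is the exchange method of semi-infinite programming [10].

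For convex problems, methods of this type reduce the error in the cost at the rate $O(1/k)$ [3, 11]. For smooth nonconvex problems the general bound for reaching $\varepsilon$-stationarity is $O(\varepsilon^{-2})$ steps [14]. Linear convergence is known for several variants when the solution consists of finitely many nondegenerate Dirac masses [2, 11, 18].

The regularity theorem of Casas and Kunisch [7, Theorem 5.1], preceded by Pieper and Vexler [17] for linear equations, excludes this last situation in the basic case. If $\omega=\Omega$ and $y_d$ is bounded, then under their growth conditions on $a$ every stationary control lies in $H^{-1}(\Omega)$ and has no atoms. Arguments based on a smooth kernel are not available either. The map from the position of a point source to its state in $L^2(\Omega)$ is not Lipschitz continuous, and for $n=3$ its Hölder exponent is only $1/2$. To our knowledge, $O(1/k)$ is the best published rate for (P) without structural hypotheses, even for the Poisson equation.

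We prove that point insertion is much faster. Suppose that $\omega$ lies in a $C^2$ manifold of dimension $d$, which is no restriction if $d=n$, and put

$$
\vartheta=1+\frac{4-n}{d}. \tag{1.2}
$$

Under assumption (A) of section 2 and a strong second order condition at the cluster points of the iteration, the error in the cost is $O(k^{-\vartheta})$ up to a power of $\log k$. For arbitrary control domains this is $k^{-2}$ in the plane and $k^{-4/3}$ in space. The second order condition holds for all linear equations. If $\omega=\Omega$ and $\alpha$ is small, it also holds when $\partial_y^2a$ is bounded, and for monotone polynomials in the plane with bounded targets. The exponent $\vartheta$ cannot be improved in general, even by placing all $k$ actuators optimally.

Rates of optimal order are known for greedy methods that minimize over the linear span of the selected atoms [19, 21], and for positive quadrature rules with randomly drawn nodes [15]. The greedy results rely on orthogonality of the residual to the selected atoms. In (P) the term $\alpha\|u\|$ leaves only inequalities.

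Our proof instead counts the inserted points, and it draws on three existing ideas. The first is the counting of approximate supporting planes of a convex body [4, 9], including its treatment through the Mahler volume [1]. The second is the Alexandrov–Bakelman–Pucci contact argument [5]. The third is the chaining behind the Rademacher–Menshov theorem [13]. Their combination gives a count for the maximizers of a path of Sobolev functions, whose gradients need not be bounded.

Section 2 describes the method and collects uniform estimates. Section 3 bounds the number of steps without second order conditions, by carrying the sign argument of [7, section 5] over to the iterates. The counting theorem is proved in section 4 and the main result in section 5. Section 6 contains the lower bounds, and section 7 treats state constraints.

## 2. The insertion method

The following assumption is in force throughout.

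**(A)** The function $a:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$ and of class $C^2$ in $y$. There is $C_a>0$ such that, for almost all $x$ and all $y$,

$$
\partial_ya(x,y)\ge0,\qquad |a(x,0)|+|\partial_ya(x,0)|\le C_a,\qquad |\partial_y^2a(x,y)|\le C_a(1+|y|^r),
$$

where $r\ge0$ is arbitrary if $n=2$, and $r=0$ if $n=3$.

We write $a(y)$, $a'(y)$, $a''(y)$ and omit $x$. The norms of $L^p$ and of $\mathcal M$ are denoted by $\|\cdot\|_p$ and $\|\cdot\|$, and $\langle f\rangle_E$ is the mean of $f$ over $E$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

By [7, Theorem 2.1 and Proposition 3.1], equation (1.1) is uniquely solvable and $F(u)=\frac12\|y_u-y_d\|_2^2$ is of class $C^2$, with

$$
F'(u)v=\int\varphi_u\,dv,\qquad F''(u)v^2=\int_\Omega\big(1-\varphi_u\,a''(y_u)\big)z_v^2\,dx. \tag{2.1}
$$

Here $\varphi_u$ and $z_v$ vanish on $\Gamma$ and solve

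$$
-\Delta\varphi_u+a'(y_u)\varphi_u=y_u-y_d,\qquad -\Delta z_v+a'(y_u)z_v=v.
$$

For a relatively closed set $X\subset\omega$, we call $u\in\mathcal M(X)$ *stationary on $X$* if

$$
|\varphi_u|\le\alpha\ \text{ on }X,\qquad \alpha\|u\|+\int\varphi_u\,du=0. \tag{2.2}
$$

For $X=\omega$ we just say *stationary*. Local minimizers of $J$ in $\mathcal M(X)$ satisfy (2.2) [7, Theorem 3.4], and (2.2) implies

$$
\operatorname{supp}u^\pm\subset\{\varphi_u=\mp\alpha\}. \tag{2.3}
$$

**Algorithm.** Start with $X_0=\emptyset$ and $u_0=0$. Given $X_k$ and $u_k$, write $y_k=y_{u_k}$ and $\varphi_k=\varphi_{u_k}$, and set

$$
g_k=\Big(\sup_\omega|\varphi_k|-\alpha\Big)^+.
$$

If $g_k=0$, then $u_k$ is stationary, and all later iterates are taken equal to $u_k$. Otherwise:

1. Choose $x_k\in\omega$ with $|\varphi_k(x_k)|\ge\alpha+\frac{39}{40}g_k$, and put $X_{k+1}=X_k\cup\{x_k\}$.
2. Choose $u_{k+1}$ stationary on $X_{k+1}$ with $J(u_{k+1})\le J(u_k)$.

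A global minimizer of $J$ in the finite-dimensional space $\mathcal M(X_{k+1})$ is one admissible choice in step 2. The control $u_k$ has at most $k$ atoms, and $g_k$ measures its violation of the first order conditions of (P). We shall estimate

$$
N(\varepsilon)=\#\{k:\ g_k\ge\varepsilon\}.
$$

All iterates belong to $\mathcal B=\{u\in\mathcal M(\omega):\|u\|\le R\}$, where $R=1+J(0)/\alpha$. Let $\mathcal G$ be the inverse of the Dirichlet Laplacian $-\Delta$ in $\Omega$, and define

$$
\|v\|_*=\|\mathcal Gv\|_2.
$$

The operator $\mathcal G:\mathcal M(\Omega)\to L^2(\Omega)$ is injective and is the adjoint of a compact operator. Hence $\|\cdot\|_*$ metrizes the weak$^*$ topology of $\mathcal B$, and $\mathcal B$ is compact in this metric.

**LEMMA 2.1.** *The following hold uniformly for $u,\tilde u\in\mathcal B$.*

(a) *We have $-\mathcal Gu^--C\le y_u\le\mathcal Gu^++C$, and $\int_{\Omega\cap B_\rho(x)}|a(y_u)|\le C\rho^{n-2}$ for all $x$ and $\rho>0$.*

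(b) *The functions $\varphi_u$ are bounded in $C^{0,\gamma}(\bar\Omega)$ for some $\gamma>0$.*

(c) *We have $c\|v\|_*\le\|z_v\|_2\le C\|v\|_*$ and $c\|u-\tilde u\|_*\le\|y_u-y_{\tilde u}\|_2\le C\|u-\tilde u\|_*$.*

(d) *For every $p\ge2$, with $C$ independent of $p$,*

$$
\|\varphi_u-\varphi_{\tilde u}\|_\infty\le C\|u-\tilde u\|_*,\qquad \|\Delta(\varphi_u-\varphi_{\tilde u})\|_2\le Cp^r\|u-\tilde u\|_*^{1-1/p}.
$$

*Proof.* If $0\le b\in L^2(\Omega)$, the maximum principle and duality [20] show that the Dirichlet solution of $-\Delta z+bz=v$ satisfies

$$
-\mathcal Gv^-\le z\le\mathcal Gv^+. \tag{2.4}
$$

Writing $a(y_u)=a(0)+by_u$ gives the first part of (a). The kernel of $\mathcal G$ is at most $C(1+|\log|x-\xi||)$ if $n=2$, and at most $C|x-\xi|^{-1}$ if $n=3$. Minkowski's inequality therefore yields

$$
\|y_u\|_p\le Cp\quad(n=2,\ p\ge1),\qquad \int_{\Omega\cap B_\rho(x)}y_u^2\le C\rho\quad(n=3). \tag{2.5}
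$$

This gives the rest of (a), and a uniform $L^2$ bound for $a'$ evaluated at any function between two states. By (2.4), $\varphi_u$ is bounded in $L^\infty$. So $\Delta\varphi_u$ is bounded in $L^2$, and (b) follows from [12, Theorem 8.29].

For $z$ as in (2.4) we have

$$
-\Delta(z-\mathcal Gv)=-bz,\qquad (-\Delta+b)(z-\mathcal Gv)=-b\,\mathcal Gv.
$$

Thus $\|z-\mathcal Gv\|_2\le C\|b\|_2\min\{\|z\|_2,\|\mathcal Gv\|_2\}$. Both $z_v$ and $y_u-y_{\tilde u}$ solve equations of this form, which proves (c).

Finally, let $z=y_u-y_{\tilde u}$ and $w=\varphi_u-\varphi_{\tilde u}$. Then

$$
-\Delta w+a'(y_u)w=\beta z,\qquad \beta=1-\varphi_{\tilde u}\int_0^1a''(y_{\tilde u}+tz)\,dt.
$$

If $n=3$, then $\beta$ is bounded. If $n=2$, then $\|\beta\|_{4p}\le Cp^r$ by (2.5). In both cases (2.4) and Hölder's inequality give $\|w\|_\infty\le C\|z\|_2$, and hence $\|\Delta w\|_2\le\|\beta z\|_2+C\|z\|_2$. Moreover,

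$$
\|\beta z\|_2\le\Big(\int|\beta|^{2p}z^2\Big)^{1/(2p)}\|z\|_2^{1-1/p}\le Cp^r\|z\|_2^{1-1/p},
$$

where for $n=2$ we used $\|z\|_4\le C$. Now (d) follows from (c). ∎

Extend $\varphi_u$ by zero. By (b) we can fix $\rho_0\in(0,1]$ such that

$$
|\varphi_u(x)-\varphi_u(x')|<\alpha/2\qquad\text{if }u\in\mathcal B\text{ and }|x-x'|\le2\rho_0. \tag{2.6}
$$

In particular, all inserted points lie in the compact set $K_0=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge2\rho_0\}$.

**PROPOSITION 2.2.** *For each $\varepsilon>0$, $N(\varepsilon)$ is bounded in terms of $\varepsilon$ and the data. Every weak$^*$ cluster point $\bar u$ of $(u_k)$ is stationary and satisfies $J(\bar u)=J_\infty:=\lim_kJ(u_k)$.*

*Proof.* If $j<k$ and $g_k>0$, then $x_j\in X_k$, so

$$
|\varphi_k(x_k)-\varphi_k(x_j)|\ge g_k/2. \tag{2.7}
$$

By Lemma 2.1(b), the points $x_k$ with $g_k\ge\varepsilon$ are uniformly separated. This proves the first claim, and so $g_k\to0$.

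Along a subsequence converging to $\bar u$, the functions $\varphi_k$ converge uniformly to $\bar\varphi=\varphi_{\bar u}$. Hence $|\bar\varphi|\le\alpha$ on $\omega$, and (2.2) gives

$$
\alpha\|\bar u\|\le\lim\alpha\|u_k\|=-\int\bar\varphi\,d\bar u\le\alpha\|\bar u\|.
$$

Together with Lemma 2.1(c), this proves the remaining claims. ∎

## 3. A complexity bound without second order conditions

In this section $\omega=\Omega$ and $y_d\in L^\infty(\Omega)$. The states $y_k$ are unbounded near the atoms of $u_k$. Near an extremum of $\varphi_k$, however, all atoms have the same sign, and their singularities flatten the extremum.

**THEOREM 3.1.** *Assume (A), $\omega=\Omega$, and $y_d\in L^\infty(\Omega)$. Then $N(\varepsilon)\le C\varepsilon^{-n/2}$ for $0<\varepsilon\le1$, where $C$ depends only on the data.*

The proof rests on a local estimate.

**LEMMA 3.2.** *Under the same assumptions, let $u\in\mathcal B$ satisfy (2.3), let $0<\rho\le\rho_0/8$, and suppose that*

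$$
|\varphi_u(x_0)|\ge\max\{\alpha,\ \|\varphi_u\|_\infty-\rho^2\}.
$$

*Then $\langle|y_u|\rangle_{B_{4\rho}(x_0)}\le C$, and*

$$
|\varphi_u(x)-\varphi_u(x_0)|\le C\rho^{3/2}|x-x_0|^{1/2}\qquad\text{for }x\in B_\rho(x_0).
$$

*Proof.* By symmetry we may assume $\varphi_u(x_0)<0$. All balls are centered at $x_0$. By (2.6), $\varphi_u<0$ in $B_{2\rho_0}\subset\Omega$, so $u\ge0$ there. Lemma 2.1(a) gives $y_u\ge-C$ in $B_{\rho_0}$.

The function $W=\varphi_u+\|\varphi_u\|_\infty$ is nonnegative and satisfies $W(x_0)\le\rho^2$. Moreover,

$$
f:=-\Delta W=y_u-y_d-a'(y_u)\varphi_u\ge y_u-y_d\ge-C\quad\text{in }B_{\rho_0}.
$$

Let $G_t$ be the Green function of $B_t$ with pole $x_0$. Since $W(x_0)=\langle W\rangle_{\partial B_t}+\int G_tf$ and $\int G_t=t^2/(2n)$, we obtain

$$
\langle W\rangle_{\partial B_t}+\int_{B_t}G_tf^+\le C\rho^2\qquad(0<t\le8\rho).
$$

Consequently $\langle W\rangle_{B_{2\rho}}\le C\rho^2$. Because $G_{8\rho}\ge c\rho^{2-n}$ in $B_{4\rho}$, we also get $\langle f^+\rangle_{B_{4\rho}}\le C$, and therefore $\langle|y_u|\rangle_{B_{4\rho}}\le C$.

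Put $q=2(r+1)$, so that $q=2$ if $n=3$. Let $P$ be the Green potential of $|a(y_u)|$ in $B_{4\rho}$. Minkowski's inequality and Lemma 2.1(a) give

$$
\langle P^q\rangle_{B_{4\rho}}^{1/q}\le C\rho^{2-n}\int_{B_{4\rho}}|a(y_u)|\le C.
$$

The function $w=y_u+P+C$ is nonnegative and superharmonic in $B_{4\rho}$. The weak Harnack inequality [12, Theorem 8.18], applied to the truncations $\min\{w,t\}$, gives $\langle w^q\rangle_{B_{2\rho}}^{1/q}\le C\langle w\rangle_{B_{4\rho}}\le C$. Since $|f|\le C(1+|y_u|^{r+1})$, it follows that $\langle f^2\rangle_{B_{2\rho}}\le C$.

Thus, on the ball of radius 2, the function $\rho^{-2}W(x_0+\rho\,\cdot)$ is bounded in $L^1$ and its Laplacian is bounded in $L^2$. On the unit ball it is therefore bounded in $H^2$, and so in $C^{0,1/2}$. Scaling back completes the proof. ∎

*Proof of Theorem 3.1.* Let $j<k$ and $0<g_k\le(\rho_0/8)^2$. Lemma 3.2 applies to $u_k$ at the point $x_k$ with $\rho=\sqrt{g_k}$. Combined with (2.7), it gives $|x_j-x_k|\ge c\sqrt{g_k}$. For larger $g_k$ the same inequality follows from (2.7) and Lemma 2.1(b). Hence the points with $g_k\ge\varepsilon$ form a $c\sqrt\varepsilon$-separated subset of $\Omega$. ∎

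## 4. A counting theorem

This section does not depend on the control problem. Consider a family of functions, each nearly maximized at a new point and clearly smaller at all earlier points. We bound the size of the family when its members differ by a Hölder path in a Sobolev space. Their common part, represented below by the numbers $b_k$, is arbitrary. This is why no information on the optimal adjoint state will be needed.

**THEOREM 4.1.** *Let $d\in\{1,2,3\}$, $2d/3\le s\le2$, and $0<\delta\le1/3$, and let $B\subset\mathbb R^d$ be a ball. For $1\le k\le m$, let $e_k\in H^s(\mathbb R^d)$ be supported in $B$, let $x_k\in B$, and let $b_k\in\mathbb R$. Suppose that $e_1=0$ and that, for some $0\le t_1\le\dots\le t_m<1$,*

$$
\|e_k-e_j\|_{H^s}^2\le t_k-t_j\qquad(j<k). \tag{4.1}
$$

*Suppose also that*

$$
b_j+e_k(x_j)-b_k-e_k(x_k)\le\begin{cases}-\delta&\text{if }j<k,\\ \delta/16&\text{if }j>k.\end{cases} \tag{4.2}
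$$

*Then $m\le C\big(|\log\delta|^2/\delta\big)^{d/s}$, where $C$ depends only on $d$, $s$, and $B$.*

Note that $s>d/2$, so the functions $e_k$ are continuous. We need two lemmas. The first controls the roughness of all $e_k$ simultaneously.

Fix an even function $0\le\eta\in C_c^\infty(B_1(0))$ with integral one. Write $\eta_h=h^{-d}\eta(\cdot/h)$ and $e^h=e*\eta_h$. For $0<h\le1$ set

$$
S_he(x)=\sup_{|x'-x|\le2h}\big(|e-e^h|(x')+h^2|D^2e^h(x')|\big),\qquad \Theta_h=\max_kS_he_k.
$$

**LEMMA 4.2.** *Under the assumptions of Theorem 4.1,*

$$
\|\Theta_h\|_2\le Ch^s|\log\delta|,\qquad \|\Theta_h\|_\infty\le Ch^{s-d/2}.
$$

*Proof.* The Sobolev embedding, summed over unit cubes, shows that $x\mapsto\sup_{|x'-x|\le2}|f(x')|$ has $L^2$ and $L^\infty$ norms at most $C\|f\|_{H^s}$. Moreover,

$$
|1-\hat\eta(\xi)|+|\xi|^2|\hat\eta(\xi)|\le C\min\{1,|\xi|^2\}.
$$

Since $s\le2$, the $H^s$ norms of $e-e*\eta$ and $D^2(e*\eta)$ are at most $C\||\xi|^s\hat e\|_2$. By scaling,

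$$
\|S_he\|_2\le Ch^s\|e\|_{H^s},\qquad\|S_he\|_\infty\le Ch^{s-d/2}\|e\|_{H^s}. \tag{4.3}
$$

As $\|e_k\|_{H^s}\le1$, the second claim follows.

For $j<k$, adding (4.2) for the pairs $(j,k)$ and $(k,j)$ gives

$$
(e_k-e_j)(x_k)-(e_k-e_j)(x_j)\ge\tfrac{15}{16}\delta.
$$

Hence $t_k-t_j\ge c\delta^2$. Choose $i_0\le C|\log\delta|$ with $2^{-i_0}<c\delta^2$. For $0\le i\le i_0$, let $k(i)$ be the least $j$ with $\lfloor2^it_j\rfloor=\lfloor2^it_k\rfloor$. Then $k(0)=1$ and $k(i_0)=k$.

For fixed $i\ge1$, there are at most $2^i$ distinct functions $e_{k(i)}-e_{k(i-1)}$, and each has squared $H^s$ norm at most $2^{1-i}$. Bounding a maximum of squares by their sum, we obtain from (4.3)

$$
\Big\|\max_kS_h(e_{k(i)}-e_{k(i-1)})\Big\|_2\le Ch^s.
$$

Since $S_h$ is subadditive, summation over $i$ proves the first claim. ∎

The second lemma counts points at a single scale.

**LEMMA 4.3.** *Let $f_1,\dots,f_m\in C_c^\infty(\mathbb R^d)$ and $\Lambda=\max_k|D^2f_k|$. Let $Z$ be an open set with bounded complement such that*

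$$
|f_k(x')-f_k(x)-\nabla f_k(x)\cdot(x'-x)|\le|x'-x|^2 \tag{4.4}
$$

*for all $x\in Z$, $x'\in\mathbb R^d$, and $k$. Let $x_k\in Z$ and $b_k\in\mathbb R$ satisfy*

$$
b_j+f_k(x_j)-b_k-f_k(x_k)\le\begin{cases}-7/8&\text{if }j<k,\\ 1/8&\text{if }j>k.\end{cases} \tag{4.5}
$$

*Then, with $E=\bigcup_kB_1(x_k)$ and $C$ depending only on $d$,*

$$
m^2\le C|E|\big(|E|+|\mathbb R^d\setminus Z|+\|\Lambda\|_1\big).
$$

*Proof.* We attach to each index a cell of positions and a cell of slopes, and then estimate their total volumes.

*Step 1: approximate supporting planes.* Put

$$
\Psi_k(x)=2|x|^2+f_k(x)-f_k(x_k)-b_k,\qquad\Psi=\max_k\Psi_k,\qquad\xi_k=\nabla\Psi_k(x_k).
$$

The left side of (4.5) equals $\Psi_k(x_j)-\Psi_j(x_j)$. Therefore

$$
\Psi(x_k)\le\Psi_k(x_k)+\tfrac18,\qquad(\Psi-\Psi_k)(x_j)\ge\tfrac78\quad(j<k). \tag{4.6}
$$

Let $Y=Z\setminus E$. For $x\in Y$, let $j(x)$ be the least index with $\Psi_{j(x)}(x)=\Psi(x)$, and set $\Xi(x)=\nabla\Psi_{j(x)}(x)$. We call the pairs $\pi_k=(x_k,\xi_k)$ and the pairs $(x,\Xi(x))$, $x\in Y$, *marked*.

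For a marked pair $\pi=(x,\xi)$ define

$$
D_\pi(x')=\Psi(x')-\Psi(x)-\xi\cdot(x'-x),
$$

and abbreviate $D_k=D_{\pi_k}$. From (4.4) and (4.6),

$$
\begin{aligned}
D_k(x')&\ge(\Psi-\Psi_k)(x')+|x'-x_k|^2-\tfrac18,\\
D_{(x,\Xi(x))}(x')&\ge|x'-x|^2.
\end{aligned} \tag{4.7}
$$

In particular, $D_\pi\ge-1/8$ for every marked pair.

Fix $k$. For any other marked pair $\pi=(x,\xi)$ put

$$
\sigma_k(\pi)=(\xi-\xi_k)\cdot(x-x_k)=D_k(x)+D_\pi(x_k),
$$

and write $\sigma_{jk}=\sigma_k(\pi_j)=\sigma_{kj}$. We claim that

$$
\sigma_k(\pi)\ge|x-x_k|^2+\tfrac12. \tag{4.8}
$$

For $\pi=\pi_j$, (4.6) and (4.7) give $\sigma_{jk}\ge2|x_j-x_k|^2+5/8$. For $x\in Y$, (4.7) gives $\sigma_k(\pi)\ge2|x-x_k|^2-1/8$, and $|x-x_k|\ge1$. This proves (4.8).

For $j\ne k$ it follows that

$$
\begin{aligned}
(\xi_j-\xi_k)\cdot(x-x_k)&=D_k(x)+D_j(x_k)-D_j(x)\\
&\le\sigma_k(\pi)+\sigma_{jk}+\tfrac38\le6\,\sigma_k(\pi)\,\sigma_{jk}.
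\end{aligned} \tag{4.9}
$$

*Step 2: the cells.* Let $V_k$ be the convex hull of the closed unit ball and the vectors $(\xi_j-\xi_k)/\sigma_{jk}$, $j\ne k$. Its polar is $V_k^\circ=\{x:\ w\cdot x\le1\text{ for all }w\in V_k\}$. Set

$$
P_k=x_k+\tfrac13V_k^\circ,\qquad Q_k=\xi_k+\tfrac1{18}V_k.
$$

Clearly $P_k\subset E$. Every $x\in P_k$ satisfies $(\xi_j-\xi_k)\cdot(x-x_k)\le\sigma_{jk}/3$. If $x$ also belonged to $P_j$, adding the two corresponding inequalities would give $\sigma_{jk}\le2\sigma_{jk}/3$. Hence the sets $P_k$ are disjoint.

By (4.8) and (4.9), we have $w\cdot(x-x_k)\le6\sigma_k(\pi)$ for all $w\in V_k$ and every marked pair $\pi=(x,\xi)$ other than $\pi_k$. Thus

$$
(\zeta-\xi_k)\cdot(x-x_k)\le\tfrac13\sigma_k(\pi)\qquad\text{for }\zeta\in Q_k.
$$

Taking $\pi=\pi_j$ shows as before that the sets $Q_k$ are disjoint. Taking $\pi=(x,\Xi(x))$ shows that they do not meet $\Xi(Y)$.

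Every convex body $V$ with the origin in its interior satisfies Mahler's inequality $|V||V^\circ|\ge c_d>0$. Indeed, $V^\circ\supset(V-V)^\circ$, and by John's theorem a linear map puts $V$ between concentric balls of radii $1$ and $d$. Hence $|P_k||Q_k|\ge c$, and the Cauchy–Schwarz inequality yields

$$
m^2\le C\sum_k|P_k|\sum_k|Q_k|\le C\,|E|\,|\mathbb R^d\setminus\Xi(Y)|. \tag{4.10}
$$

*Step 3: the omitted slopes.* By (4.7), $(\Xi(x)-\Xi(x'))\cdot(x-x')\ge2|x-x'|^2$ on $Y$, so $\Xi$ is injective. Take a ball $B'$ centered at the origin that contains $\mathbb R^d\setminus Y$ and the supports of all $f_k$. Outside $B'$ we have $\Xi(x)=4x$. Injectivity then implies $\Xi(Y\cap B')\subset4B'$.

On $Z$ the eigenvalues of $D^2f_j$ lie in $[-2,2]$, so that

$$
\det D^2\Psi_j\ge4^d(1-d\Lambda/4).
$$

Apply the area formula to the smooth map $\nabla\Psi_j$ on each Borel set $\{x\in Y\cap B':j(x)=j\}$. The images are disjoint, so

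$$
|\Xi(Y\cap B')|\ge4^d\big(|Y\cap B'|-\tfrac d4\|\Lambda\|_1\big).
$$

Consequently,

$$
|\mathbb R^d\setminus\Xi(Y)|=4^d|B'|-|\Xi(Y\cap B')|\le4^d\big(|\mathbb R^d\setminus Y|+\tfrac d4\|\Lambda\|_1\big).
$$

Inserting this into (4.10) completes the proof. ∎

*Proof of Theorem 4.1.* Fix $q=7/4$, so that $d/2<q<2$. Every smooth function $f$ satisfies

$$
|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|\le C|x'-x|^2\sup_{t>0}\langle|D^2f|^q\rangle_{B_t(x)}^{1/q}. \tag{4.11}
$$

To see this, call the supremum $\lambda$. By the Sobolev–Poincaré inequality, $f$ differs on $B_t(x)$ by at most $C\lambda t^2$ from an affine function with slope $p_t=\langle\nabla f\rangle_{B_t(x)}$. Also $|p_t-p_{t/2}|\le C\lambda t$. Summing over dyadic radii gives $|p_t-\nabla f(x)|\le C\lambda t$, and (4.11) follows with $t=|x'-x|$.

Define

$$
M_h(x)=\sup_{t>0}\langle\Theta_h^q\rangle_{B_t(x)}^{1/q}.
$$

Since $\Theta_h$ is continuous, $\Theta_h\le M_h$ everywhere. The Hardy–Littlewood maximal theorem in $L^{2/q}$ gives $\|M_h\|_2\le C\|\Theta_h\|_2$.

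For a small constant $c_0>0$, let $Z_h$ be the union of the open balls $B_h(\hat x)$ over all $\hat x$ with $M_h(\hat x)\le c_0\delta$. Its complement is bounded, because $\Theta_h$ has compact support. By definition,

$$
x\notin Z_h\quad\Longrightarrow\quad B_h(x)\subset\{M_h>c_0\delta\}. \tag{4.12}
$$

Let $x\in Z_h$, with corresponding center $\hat x$. On $B_h(x)$, both $|e_k-e_k^h|$ and $h^2|D^2e_k^h|$ are at most $\Theta_h(\hat x)\le c_0\delta$. For $t\ge h$ we have $B_t(x)\subset B_{2t}(\hat x)$. Hence the supremum in (4.11) for $f=e_k^h$ is at most $Cc_0\delta/h^2$. We fix $c_0$ so small that, for all $x\in Z_h$, $x'\in\mathbb R^d$, and $k$,

$$
\begin{gathered}
|e_k(x)-e_k^h(x)|\le\delta/32,\\
|e_k^h(x')-e_k^h(x)-\nabla e_k^h(x)\cdot(x'-x)|\le\delta h^{-2}|x'-x|^2.
\end{gathered} \tag{4.13}
$$

Now put $h_0=(\delta/|\log\delta|)^{1/s}$ and $h_i=2^{-i}h_0$. The supports of the functions $\Theta_{h_i}$ lie in a fixed ball. Lemma 4.2 and Chebyshev's inequality therefore give

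$$
|\{M_{h_i}>c_0\delta\}|\le C4^{-is},\qquad\|\Theta_{h_i}\|_1\le C2^{-is}\delta. \tag{4.14}
$$

Let $I_i$ be the set of those $k$ for which $i\ge0$ is the first index with $x_k\in Z_{h_i}$. By the $L^\infty$ bound in Lemma 4.2, $Z_{h_i}=\mathbb R^d$ once $i\ge C|\log\delta|$. So at most $C|\log\delta|$ of these sets are nonempty, and they partition $\{1,\dots,m\}$.

The set $E_i=\bigcup_{k\in I_i}B_{h_i}(x_k)$ satisfies $|E_i|\le C4^{-is}$. This is clear for $i=0$. For $i\ge1$ it follows from (4.12) and (4.14) at the scale $h_{i-1}$. Likewise $|\mathbb R^d\setminus Z_{h_i}|\le C4^{-is}$.

For $k\in I_i$, consider the functions $f_k=\delta^{-1}e_k^{h_i}(h_i\,\cdot)$, the points $x_k/h_i$, and the numbers $b_k/\delta$. By (4.2) and (4.13), they satisfy the hypotheses of Lemma 4.3 with $Z=h_i^{-1}Z_{h_i}$. We obtain

$$
\#I_i\le Ch_i^{-d}\,2^{-is}\big(4^{-is}+2^{-is}\big)^{1/2}\le Ch_0^{-d}\,2^{i(d-3s/2)}.
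$$

If $3s>2d$, summation gives $m\le Ch_0^{-d}$. If $3s=2d$, it gives $m\le Ch_0^{-d}|\log\delta|$, and in this case $d/s\ge1$. Both bounds imply the theorem. ∎

We shall use the theorem in the following form. Manifolds are understood to be embedded in $\mathbb R^n$.

**COROLLARY 4.4.** *Let $K\subset\Omega$ be a compact subset of a $C^2$ manifold of dimension $d\in\{1,\dots,n\}$. Let $0<g\le1/8$ and $L\ge1$. For $1\le k\le m$, let $\phi_k\in H_0^1(\Omega)$ with $\Delta\phi_k\in L^2(\Omega)$, and let $x_k\in K$, $g_k\in[g,2g)$, and $\psi_k,t_k\in\mathbb R$. Suppose that*

$$
\phi_k(x_k)-\psi_k\ge\tfrac{39}{40}g_k,\qquad \phi_k(x_j)-\psi_j\le\begin{cases}0&\text{if }j<k,\\ g_k&\text{if }j>k,\end{cases} \tag{4.15}
$$

*and that*

$$
\|\Delta(\phi_k-\phi_j)\|_2^2\le t_k-t_j\le Lg\qquad(j<k). \tag{4.16}
$$

*Then, with $\vartheta$ from (1.2) and $C$ depending only on $\Omega$, $K$, and the manifold,*

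$$
m\le C\Big(\frac Lg\log^4\frac Lg\Big)^{1/\vartheta}.
$$

*Proof.* Cover $K$ by finitely many sets $\Phi(B_1\cap\mathbb R^d)$, where $\Phi$ is a $C^2$ diffeomorphism from $B_3\subset\mathbb R^n$ onto a subset of $\Omega$. It suffices to count the points in one such set, and we renumber them from 1.

Take $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. Let $T\phi$ be the trace of $\chi\,(\phi\circ\Phi)$ on $\mathbb R^d$. Interior $H^2$ regularity and the trace theorem give

$$
\|T\phi\|_{H^s}\le C_1\|\Delta\phi\|_2,\qquad s=2-\frac{n-d}2,
$$

for $\phi\in H_0^1(\Omega)$, with some $C_1\ge1$. For all $1\le d\le n\le3$ we have $2d/3\le s\le2$ and $2s/d=\vartheta$.

Put $\beta=(2C_1\sqrt{Lg})^{-1}$ and

$$
e_k=\beta T(\phi_k-\phi_1),\qquad b_k=\beta\big(\phi_1(x_k)-\psi_k\big),\qquad\delta=\tfrac45\beta g.
$$

Then (4.1) holds with the times $(t_k-t_1)/(4Lg)$. At the points $\Phi^{-1}(x_k)$, the left side of (4.2) is at most $-\frac{39}{40}\beta g\le-\delta$ for $j<k$, and at most $\beta g/20=\delta/16$ for $j>k$. Since $\delta=\frac2{5C_1}\sqrt{g/L}\le1/3$, Theorem 4.1 gives the result. ∎

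## 5. Convergence rates under a second order condition

Let $\bar u\in\mathcal B$ be stationary, with state $\bar y$ and adjoint state $\bar\varphi$. For $0<\tau<\alpha$ define

$$
\begin{gathered}
\omega_\tau^\pm=\{x\in\omega:\mp\bar\varphi(x)\ge\alpha-\tau\},\\
U_\tau=\{u\in\mathcal B:\ \|u-\bar u\|_*\le\tau,\ \operatorname{supp}u^\pm\subset\omega_\tau^\pm\}.
\end{gathered}
$$

The set $U_\tau$ is convex and contains $\bar u$. We use the following strong second order condition.

**(SSC)** There are $\kappa>0$ and $\tau\in(0,\alpha)$ such that

$$
F''(u)v^2\ge\kappa\|v\|_*^2\qquad\forall u\in U_\tau,\quad\forall v\in\mathcal M(\omega_\tau^+\cup\omega_\tau^-).
$$

This is modeled on condition (4.2) of [7]. It tests a subspace of directions in place of a cone, and only at controls with the signs prescribed by $\bar\varphi$. Proposition 5.2 gives conditions on the data that imply it.

**THEOREM 5.1.** *Assume (A). Let $\omega$ be contained in a $C^2$ manifold of dimension $d\in\{1,\dots,n\}$, and let $\vartheta=1+(4-n)/d$. Suppose that every weak$^*$ cluster point of $(u_k)$ satisfies (SSC). Then there is $C$, independent of $\varepsilon$ and $k$, such that*

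$$
N(\varepsilon)\le C\Big(\frac{|\log\varepsilon|^{4+2r}}{\varepsilon}\Big)^{1/\vartheta}\qquad(0<\varepsilon\le1/8) \tag{5.1}
$$

*and*

$$
J(u_k)-J_\infty+\min_{\bar u}\|y_k-y_{\bar u}\|_2^2\le C\,\frac{(\log k)^{4+2r}}{k^{\vartheta}}\qquad(k\ge2), \tag{5.2}
$$

*where the minimum is taken over the cluster points. In particular, these estimates hold with $\vartheta=4/n$ for every control domain.*

*Proof.* *Step 1: localization.* Let $\bar u$ be a cluster point, with $\kappa$ and $\tau$ from (SSC). By Lemma 2.1(d) and (2.3), there is $\tau'>0$ such that $\|u_k-\bar u\|_*<\tau'$ implies $u_k\in U_\tau$. Finitely many such open balls cover the compact set of cluster points. They contain all $u_k$ with $k\ge k_0$, for some $k_0$. To prove (5.1), it suffices to count the indices belonging to one ball. Call this set of indices $I$.

For $u,\tilde u\in U_\tau$, Taylor's formula and (SSC) give

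$$
J(\tilde u)-J(u)\ge\int\varphi_u\,d(\tilde u-u)+\alpha\|\tilde u\|-\alpha\|u\|+\frac\kappa2\|\tilde u-u\|_*^2.
$$

If $u=u_k$ or $u=\bar u$, the first three terms on the right reduce by (2.2) to $\int\varphi_u\,d\tilde u+\alpha\|\tilde u\|$. This quantity is nonnegative for $(u,\tilde u)=(u_k,u_j)$ with $j<k$, because $\operatorname{supp}u_j\subset X_k$. It is also nonnegative for $(\bar u,u_k)$, and it is at least $-Rg_k$ for $(u_k,\bar u)$. Thus, for $j,k\in I$,

$$
\frac\kappa2\|u_j-u_k\|_*^2\le J(u_j)-J(u_k)\qquad(j<k), \tag{5.3}
$$

$$
\frac\kappa2\|u_k-\bar u\|_*^2\le J(u_k)-J_\infty\le Rg_k. \tag{5.4}
$$

*Step 2: steps with comparable violation.* Fix $0<g\le1/8$. Consider the indices $k\in I$ with $g\le g_k<2g$ for which $\varphi_k(x_k)$ has a given sign. Put $\phi_k=\pm\varphi_k$ according to this sign, and $\psi_k=\alpha$. Then (4.15) holds by the definition of the algorithm.

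For two such indices $j<k$ we have $\phi_j(x_j)-\phi_k(x_j)\ge g/2$. The first estimate of Lemma 2.1(d) gives $\|u_j-u_k\|_*\ge cg$. We use the second estimate with $p=|\log g|\ge2$, for which $(cg)^{-1/p}\le C$. Together with (5.3), this yields

$$
\|\Delta(\phi_k-\phi_j)\|_2^2\le C_2|\log g|^{2r}\big(J(u_j)-J(u_k)\big).
$$

By (5.4), $J(u_j)-J(u_k)\le2Rg$. So (4.16) holds with

$$
t_k=-C_2|\log g|^{2r}J(u_k),\qquad L=C|\log g|^{2r}.
$$

Corollary 4.4, with $K=K_0\cap\omega$, bounds the number of these indices by

$$
C\big(|\log g|^{4+2r}/g\big)^{1/\vartheta}.
$$

We sum over both signs and over all $g=2^i\varepsilon\le1/8$ with $i\ge0$. The remaining indices are counted by $N(1/8)$, which is bounded by Proposition 2.2. This proves (5.1).

*Step 3: the error.* Suppose that $k\ge k_0$ and $J(u_k)-J_\infty\ge R\varepsilon$. Monotonicity of the costs and (5.4) give $g_j\ge\varepsilon$ for $k_0\le j\le k$. Hence $k-k_0<N(\varepsilon)$.

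Take $\varepsilon=Ak^{-\vartheta}(\log k)^{4+2r}$ with a large constant $A$. Then (5.1) gives $N(\varepsilon)\le k/2$ for all large $k$, which contradicts $k-k_0<N(\varepsilon)$. This proves the bound for the cost. The bound for the states follows from (5.4) and Lemma 2.1(c). Enlarging $C$ covers the finitely many remaining values of $k$. ∎

**PROPOSITION 5.2.** *Assume (A). Every stationary control in $\mathcal B$ satisfies (SSC) in each of the following cases.*

(i) *The function $a$ is affine in $y$.*

(ii) *We have $\omega=\Omega$, $|\partial_y^2a|\le L_a$, and $\alpha L_a<1$.*

(iii) *We have $n=2$, $\omega=\Omega$, $y_d\in L^\infty(\Omega)$, and $\operatorname{sign}(y)\,\partial_y^2a(x,y)\ge-L_a$, and $\alpha$ is smaller than a positive constant depending on $\Omega$, $a$, and $\|y_d\|_\infty$.*

*In cases (i) and (ii) there is exactly one stationary control $\bar u$, and*

$$
J(u)-J(\bar u)\ge c\|y_u-\bar y\|_2^2\qquad\forall u\in\mathcal M(\omega). \tag{5.5}
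$$

*In these two cases, therefore, $u_k\overset{*}{\rightharpoonup}\bar u$ and $J_\infty=\min J$.*

*Proof.* By (2.1) and Lemma 2.1(c), it is enough to show that $1-\varphi_ua''(y_u)\ge c>0$ for $u\in U_\tau$ when $\tau$ is small. This is trivial in case (i). In case (ii) it follows from $\|\varphi_u\|_\infty\le\alpha+C\tau$.

In case (iii), [7, Theorem 5.1] gives $\|\bar y\|_\infty\le M$ for all stationary controls. Its proof shows that $M>0$ can be chosen independently of $\alpha$. Let $u\in U_\tau$ and $\varphi_u(x)>0$. For small $\tau$ we have $\varphi_u\le-\alpha/2$ on $\operatorname{supp}u^+$, so $u\le0$ in $B_{\rho_0}(x)$ by (2.6).

The function $w=(y_u-M)^+$ vanishes near $\Gamma$, because $u$ has compact support and $a(y_u)\in L^2(\Omega)$. Extend it by zero. Kato's inequality and the monotonicity of $a$ give $\Delta w\ge-C_a$ in $B_{\rho_0}(x)$. Since $w\le|y_u-\bar y|$, at Lebesgue points $x$ we get

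$$
w(x)\le\langle w\rangle_{B_\rho(x)}+C\rho^2\le C\tau/\rho+C\rho^2\qquad(0<\rho<\rho_0).
$$

Choosing first $\rho$ and then $\tau$ small, we obtain $y_u\le M+1$ almost everywhere on $\{\varphi_u>0\}$. In the same way, $y_u\ge-M-1$ almost everywhere on $\{\varphi_u<0\}$. Hence

$$
\varphi_ua''(y_u)\le(\alpha+C\tau)L',\qquad L'=\max\{L_a,\ C_a(1+(M+1)^r)\}.
$$

So the condition $\alpha L'<1$ suffices.

Finally, let $\bar u$ be stationary and $z=y_u-\bar y$. The adjoint equation and (2.2) give

$$
\begin{aligned}
J(u)-J(\bar u)={}&\int_\Omega\Big(\tfrac12z^2-\bar\varphi\,[a(y_u)-a(\bar y)-a'(\bar y)z]\Big)dx\\
&+\alpha\|u\|+\int\bar\varphi\,du.
\end{aligned}
$$

The second line is nonnegative. In cases (i) and (ii) the integrand in the first line is at least $cz^2$. This proves (5.5) and uniqueness. ∎

*Remark 5.3.* In general, the constant in Theorem 5.1 may depend on the run of the algorithm. In case (i) no localization is needed, so it depends only on $\Omega$, $\omega$, $a$, $\alpha$, and a bound for $\|y_d\|_2$. For $d=n$ one may take $K=K_0$, and the constant is then independent of $\omega$ as well. In particular, it is uniform over all finite grids of admissible actuator positions.

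*Remark 5.4.* Our estimates count insertions, not the work spent on the finite-dimensional subproblems. They use the fact that a point stays in $X_k$ even when its intensity becomes zero. Variants that discard such points, as in [18], are not covered. We do not know whether a logarithmic factor is necessary in Theorem 5.1, or whether the exponent in Theorem 3.1 is sharp.

## 6. Optimality of the exponents

The lower bound is obtained from a test function that vanishes at all actuators, a classical device in quadrature theory [16]. Let $\mathcal M_k$ denote the set of measures on $\omega$ supported on at most $k$ points.

**PROPOSITION 6.1.** *Let $\bar u$ be stationary and $0<d\le n$. Suppose that $|\bar u|\ge\nu$ for a nonzero positive measure $\nu$ with $\nu(B_t(x))\le Ct^d$ for all $x$ and $t>0$. Then*

$$
\|u-\bar u\|_*^2\ge c\,k^{-1-(4-n)/d}\qquad\forall u\in\mathcal M_k,\ k\ge1.
$$

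*Proof.* By (2.3), there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ such that $\bar u$ has one sign on $\operatorname{supp}\chi$ and $2c_1:=\int\chi\,d\nu>0$. Let $U$ be the union of the balls of radius $2h$ around the atoms of $u$. With a mollifier $\eta_h$ on $\mathbb R^n$ as in section 4, put

$$
\phi=\chi\,(1-\mathbf 1_U*\eta_h).
$$

This function is nonnegative, vanishes at the atoms, and equals $\chi$ outside the concentric balls of radius $3h$. If $h=c_2k^{-1/d}$ with $c_2$ small, those balls have total $\nu$-measure at most $c_1$. Moreover, $\|\Delta\phi\|_2^2\le C+Ckh^{n-4}$. Therefore

$$
c_1\le\Big|\int\phi\,d(\bar u-u)\Big|\le\|\Delta\phi\|_2\,\|u-\bar u\|_*\le Ck^{\frac12(1+(4-n)/d)}\|u-\bar u\|_*.
$$

∎

**THEOREM 6.2.** *Assume (A) and case (i) or (ii) of Proposition 5.2, and let $\bar u$ be the solution of (P).*

(a) *If $\bar u$ is not singular with respect to Lebesgue measure, then $\inf_{\mathcal M_k}J-J(\bar u)\ge ck^{-4/n}$.*

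(b) *If $\omega$ lies in a $d$-dimensional $C^2$ manifold and $\mathcal H^d(\omega)>0$, then there is a target $y_d\in L^2(\Omega)$ for which $\inf_{\mathcal M_k}J-J(\bar u)\ge ck^{-\vartheta}$.*

(c) *If $n=3$, $\omega=\Omega$, $y_d\in L^\infty(\Omega)$, and $\bar u\ne0$, then $\inf_{\mathcal M_k}J-J(\bar u)\ge ck^{-2}$.*

*Proof.* For $u\notin\mathcal B$ we have $J(u)\ge J(\bar u)+\alpha$. For $u\in\mathcal B$, (5.5) and Lemma 2.1(c) give $J(u)-J(\bar u)\ge c\|u-\bar u\|_*^2$. It remains to supply the measure $\nu$ of Proposition 6.1.

For (a), truncate the density of the absolutely continuous part of $|\bar u|$, and take $d=n$.

For (b), let $\bar u=\nu$ be the restriction of $\mathcal H^d$ to a compact subset of $\omega$ of positive measure. Choose $\bar\varphi\in C_c^\infty(\Omega)$ with $|\bar\varphi|\le\alpha$ and $\bar\varphi=-\alpha$ on this subset. Define

$$
y_d=y_{\bar u}+\Delta\bar\varphi-a'(y_{\bar u})\bar\varphi\in L^2(\Omega).
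$$

Then $\bar u$ is stationary, so it solves (P).

For (c), let $x_0\in\operatorname{supp}\bar u$ and $0<\rho\le\rho_0/8$. The measure $\bar u$ has one sign in $B_{2\rho}(x_0)$. Test (1.1) with a cutoff function supported in this ball. Lemmas 3.2 and 2.1(a) give

$$
|\bar u|(B_\rho(x_0))\le\int_{B_{2\rho}(x_0)}\big(C\rho^{-2}|\bar y|+|a(\bar y)|\big)\le C\rho.
$$

Hence $\nu=|\bar u|$ is admissible with $d=1$. ∎

In the situations (a) and (b), inserting actuators one at a time is as good, up to a logarithmic factor, as optimizing all positions and intensities together. In the situation (c), no method that adds one actuator per step can converge linearly.

## 7. Pointwise state constraints

The counting theorem also applies when the measure is a Lagrange multiplier. Let $K\subset\Omega$ be a nonempty compact subset of a $C^2$ manifold of dimension $d\in\{1,\dots,n\}$. Given $\psi\in C(K)$ and $\lambda>0$, consider

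$$
\text{(Q)}\qquad\min_{f\in L^2(\Omega)}I(f)=\frac12\|\mathcal Gf-y_d\|_2^2+\frac\lambda2\|f\|_2^2\quad\text{subject to }\mathcal Gf\le\psi\text{ on }K.
$$

There is a constant function $\hat f$ with $\mathcal G\hat f\ge1$ on $K$. Hence (Q) is feasible and has a unique solution $\bar f$.

The exchange method starts from $X_0=\emptyset$. It lets $f_k$ minimize $I$ under the constraints at the points of $X_k$, and sets $g_k=\max_K(\mathcal Gf_k-\psi)^+$. If $g_k>0$, it adds to $X_k$ a point $x_k\in K$ at which the violation is at least $\frac{39}{40}g_k$. Otherwise it keeps $X_k$.

**THEOREM 7.1.** *With $\vartheta=1+(4-n)/d$, the exchange method satisfies*

$$
\|f_k-\bar f\|_2\le Ck^{-\vartheta/2}(\log k)^2\qquad(k\ge2).
$$

*Proof.* Since $I(f_k)\le I(\bar f)$, the sequences $(f_k)$ and $(g_k)$ are bounded. The control $f_k-g_k\hat f$ is feasible for (Q). This fact and strong convexity give

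$$
\begin{gathered}
\frac\lambda2\|f_k-f_j\|_2^2\le I(f_k)-I(f_j)\qquad(j<k),\\
\frac\lambda2\|\bar f-f_k\|_2^2\le I(\bar f)-I(f_k)\le Cg_k.
\end{gathered}
$$

For $g\le1/8$, Corollary 4.4 therefore applies to the indices with $g\le g_k<2g$. We take $\phi_k=\mathcal Gf_k$, $\psi_k=\psi(x_k)$, $t_k=2I(f_k)/\lambda$, and a constant $L$ independent of $g$. The functions $\mathcal Gf_k-\psi$ are equicontinuous on $K$, so only finitely many indices have $g_k\ge1/8$. Dyadic summation gives

$$
\#\{k:g_k\ge\varepsilon\}\le C\big(|\log\varepsilon|^4/\varepsilon\big)^{1/\vartheta}\qquad(0<\varepsilon\le1/8).
$$

The sequence $I(\bar f)-I(f_k)$ is nonincreasing. The argument of Step 3 in the proof of Theorem 5.1 bounds it by $Ck^{-\vartheta}(\log k)^4$, which proves the claim. ∎
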